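# A Short Proof of Adaptive Boxcar Deconvolution Rates for Almost All Widths

Claude

*Autonomous unpublished manuscript*

**Abstract**

A periodic function is blurred by a boxcar of known half-width $a$ and observed in Gaussian white noise of known level. For almost all $a$ and $1<p<\infty$, Kerkyacharian, Picard and Raimondo gave $L^p$ rates for two tunings of the wavelet estimator WaveD: (i) a Minimax tuning, over Besov spaces $B^s_{\pi,r}$ with $s\ge1/\pi$ and, in the critical case, $r\le\pi$; (ii) a Maxiset tuning, over logarithmic sub-scales of these spaces. We give a short proof of these rates, and of the description and comparison of the two maxisets. It uses no continued fractions, no unconditionality of wavelet bases and no general maxiset theorem. It also lowers the logarithmic exponent $z=11(1+\delta)$ to any $z>2$ and allows any positive threshold constant. One clause of the 2004 preprint needs correction: in the sparse case, (ii) requires a lower bound on the logarithmic index. We find the exact bound.

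**Key Words and Phrases.** Adaptive estimation, boxcar deconvolution, maxiset, Meyer wavelet.

## 1 Introduction

Let $f$ be a real integrable function on $T=\mathbb R/\mathbb Z$, and let the data be

$$Y_n(dt)=f\star b(t)\,dt+n^{-1/2}W(dt),\qquad f\star b(t)=\frac1{2a}\int_{-a}^af(t-u)\,du,\tag{1}$$

where $W$ is Gaussian white noise and $a>0$ is known. The difficulty of recovering $f$ depends on the arithmetic of $a$; see Johnstone and Raimondo (2004). For Badly Approximable (BA) $a$, Johnstone, Kerkyacharian, Picard and Raimondo (2004), cited below as [JKPR], bounded the $L^p$ risk of their estimator WaveD by a multiple of $(n^{-1}\log n)^\beta$ over a range of Besov spaces $B^s_{\pi,r}$, where

$$\beta=\frac{sp}{4+2s}\ \text{ if } s+2\ge\frac{2p}\pi,\qquad \beta=\frac{(s-1/\pi+1/p)\,p}{4+2(s-1/\pi)}\ \text{ if } s+2<\frac{2p}\pi.\tag{2}$$

Kerkyacharian, Picard and Raimondo (2004), cited as [KPR], passed from the null set of BA numbers to almost all $a$. Their main result is a pair of rate bounds, one for each of two tunings, completed by a comparison of maxisets.

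Their proof rests on the metric theory of continued fractions, the equidistribution lemma of Johnstone and Raimondo (2004), the maxiset theorem of Kerkyacharian and Picard (2000) with a logarithmic extension, and the Temlyakov inequalities and embeddings of [JKPR]. Later work on related models keeps these tools. Pensky and Sapatinas (2011) use the equidistribution lemma, and Wishart (2012) uses the maxiset theorem. The multichannel $L^p$ bounds of Kulik, Sapatinas and Wishart (2013) return to BA widths. We know of no other proof for almost all $a$.

This paper replaces that chain by three elementary steps.

1. The multiples of $2a$ are separated on the circle, so a sum of small divisors is controlled by its largest term.
2. Apart from rare large noise values, the thresholding error is bounded *pointwise* by a multiple of one deterministic function, $M_n=\sum_{j,k}\min(|\beta_{jk}|,t_j)|\Psi_{jk}|$. Here $\beta_{jk}$ are the wavelet coefficients of $f$ and $t_j$ are the thresholds. On the Besov classes, $M_n$ bounds the truncation error too.
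3. A telescoping sum bounds $\|M_n\|_p$ by a weighted count of large coefficients.

The same argument covers both tunings and every $p>1$. Beyond textbook analysis and probability, it needs only the basic properties of Meyer wavelets listed in Section 2.1. Since $M_n$ increases with the thresholds, the comparison of the two maxisets becomes immediate.

Each device has a history. Step 1 combines the small-divisor argument of Rüssmann (1976) with the easy half of Khintchine's theorem (Khintchine, 1963). It is not new as number theory; see Borda (2023) for the literature on such sums. Bounding a thresholding error by $\min(|\beta|,t)$ goes back to Donoho et al. (1995) and Delyon and Juditsky (1996). Lemma 1 is a form of the upper inequality of Temlyakov (1998), and applying it to level sets is standard in restricted approximation (Cohen, DeVore and Hochmuth, 2000; Hernández and Vera, 2011). Its telescoping proof is familiar for positive dyadic sums; see Hänninen and Verbitsky (2017). The duality step in Proposition 4 is the bidemocracy argument of Dilworth et al. (2003). Our contribution is to combine these around the majorant $M_n$.

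Section 2 sets the notation, Section 3 states the results and Section 4 proves them. Propositions 1–5 correspond to the propositions with the same numbers in the September 2004 preprint of [KPR]. All comments on [KPR], including the correction in Remark 3, concern that version. We have not compared it with the journal text.

## 2 Preliminaries

Throughout, $n\ge2$, $1<p<\infty$ and $\bar j=\max(j,1)$. The letters $C,c$ denote positive constants. They may depend on $a$ and the other fixed parameters, but not on $n$ or on the running variables $j,k,u$.

### 2.1 Periodic wavelet deconvolution

Let $\Psi_\kappa$, $\kappa=(j,k)$, be the periodised Meyer basis. It consists of $\Psi_{-1,0}=1$ and of $\Psi_{jk}$ for $j\ge0$, $0\le k<2^j$. Write $\Psi_l^\kappa$ for the Fourier coefficients of $\Psi_\kappa$ with respect to $e_l(t)=e^{2\pi ilt}$, and put $C_j=\{l:\Psi^\kappa_l\ne0\}$. We use the following standard facts (Meyer, 1990).

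- The $\Psi_\kappa$ are real and orthonormal, and their linear span is the space of trigonometric polynomials. In particular, $f\in L^1$ is determined by its coefficients $\beta_\kappa=\langle f,\Psi_\kappa\rangle$.
- We have $|\Psi^\kappa_l|\le2^{-j/2}$ and $|C_j|\asymp2^j$. For $j\ge0$, $C_j\subset\{0<|l|\le2^{j+1}\}$.
- Since the mother wavelet is $O((1+|x|)^{-2})$,

$$\sum_k|\Psi_{jk}(x)|\le C2^{j/2},\qquad\|\Psi_{jk}\|_1\le C2^{-j/2}.\tag{3}$$

The blur multiplies $e_l$ by

$$b_0=1,\qquad b_l=\frac{\sin\pi l\omega}{\pi l\omega}\quad(l\neq0),\qquad\omega=2a.\tag{4}$$

([KPR] write this with $\omega=a$, which makes no difference below.) For irrational $a$ put

$$\hat\beta_\kappa=\int_TU_\kappa\,dY_n,\qquad U_\kappa=\sum_{l\in C_j}b_l^{-1}\Psi_l^\kappa e_l.\tag{5}$$

With $\Lambda_n=\{\kappa:j\le j_1\}$, the WaveD estimator is

$$\hat f=\sum_{\kappa\in\Lambda_n}\hat\beta_\kappa\,\mathbb I\{|\hat\beta_\kappa|\ge t_j\}\,\Psi_\kappa,\qquad t_j=\eta\,\sigma_jc_n.\tag{6}$$

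Fix $z>2$ and $\eta>0$. We write both tunings as

$$\sigma_j=2^{3j/2}\,\bar j^{\,\gamma},\qquad c_n=n^{-1/2}(\log n)^{(1+z)/2-\gamma},\qquad2^{j_1}\asymp n^{1/4}(\log n)^{-(1+z)/4}.\tag{7}$$

The **Minimax tuning** is $\gamma=0$ and gives the estimator $\hat f_1$. The **Maxiset tuning** is $\gamma=z/2$ and gives $\hat f_2$. The constant factor in the $\sigma_j$ of [KPR] is absorbed in $\eta$, and $\bar j$ replaces $j$ so that the two coarsest thresholds are defined and positive.

Put $w_j=2^{j/2}\sigma_j=4^j\bar j^{\,\gamma}$. From (7),

$$w_{j+1}\ge4w_j,\qquad\bar j_1\asymp\log n,\qquad w_{j_1}c_n\asymp1.\tag{8}$$

We also write $P_nf=\sum_{\kappa\in\Lambda_n}\beta_\kappa\Psi_\kappa$.

### 2.2 Besov spaces and their sub-scales

For $s>0$ and an index $1\le\pi\le\infty$, let

$$B_j=2^{j(s+1/2-1/\pi)}\|(\beta_{jk})_k\|_{\ell_\pi},\qquad j\ge-1.\tag{9}$$

As in [KPR], $f\in B^s_{\pi,r}$ means $(B_j)\in\ell_r$, and $f\in\tilde B^{s,\tau}_{\pi,\infty}$ means $\sup_j\bar j^{\,\tau}B_j<\infty$.

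Assume $s\ge1/\pi$. We call the parameters *dense*, *critical* or *sparse* when $s+2$ is respectively greater than, equal to or less than $2p/\pi$. By (2), the number $q=p-2\beta$ lies in $(0,p)$ and equals

$$q=\frac{2p}{s+2}\ \ \text{(dense or critical)},\qquad q=\frac{2p-1}{s+2-1/\pi}\ \ \text{(sparse or critical)}.\tag{10}$$

The dense, critical and sparse cases have $q<\pi$, $q=\pi$ and $q>\pi$ respectively.

### 2.3 Maxisets and large coefficients

The maxiset of an estimator at rate $v_n$ is the set of $f$ for which its risk is $O(v_n)$. To describe it, define

$$\mu\{(j,k)\}=m_j=2^{-j}w_j^p,\qquad S_u=\{\kappa:|\beta_\kappa|>u\sigma_j\},\qquad N(u)=\mu(S_u).\tag{11}$$

For $\gamma=0$ and $\gamma=z/2$ this gives the measures $\mu$ and $\tilde\mu$ of [KPR]. By (3), $|\beta_\kappa|/\sigma_j\le C2^{-j}\|f\|_1$. So $S_u$ is finite for every $u>0$ and empty for large $u$.

### 2.4 Diophantine approximations

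The arithmetic of $a$ enters only through

$$\tau_j^2(a)=|C_j|^{-1}\sum_{l\in C_j}b_l^{-2}.\tag{12}$$

**Proposition 1.** *There is a set $A\subset(0,\infty)$ of irrational numbers, of full Lebesgue measure, such that $\tau_j^2(a)=O(2^{3j}j^2\log^4j)$ as $j\to\infty$ for each $a\in A$. In particular, $\tau_j^2(a)=o(2^{3j}j^z)$ for every $z>2$.*

**Remark 1.** [KPR] have $j^{11(1+\delta)}$ in place of $j^2\log^4j$. The little-$o$ form is what allows an arbitrary $\eta>0$, so the thresholds need no constant depending on $a$.

## 3 Asymptotic results

In all statements, $a\in A$, $z>2$, $\eta>0$ and $1<p<\infty$.

### 3.1 The Minimax tuning

**Proposition 2.** *Let $1\le\pi\le\infty$, $s>0$, $s\ge1/\pi$ and $0<r\le\infty$, with $r\le\pi$ in the critical case. Uniformly over bounded subsets of $B^s_{\pi,r}$,*

$$\mathbf E\|\hat f_1-f\|_p^p\le C\big[n^{-1}(\log n)^{1+z}\big]^\beta\qquad(n\ge2).\tag{13}$$

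**Remark 2.** By (10), the critical condition $r\le(2p-1)/(2+s-1/\pi)$ of [KPR] is exactly $r\le\pi$. Taking $z=11(1+\delta)$ therefore gives their Proposition 2, without its lower bound on $\eta$.

### 3.2 The Maxiset tuning

With $q$ as in (10), put

$$\tau_*=\frac{z(p-q)}{2q}=\begin{cases}zs/4&\text{(dense or critical)},\\[3pt] z\,\dfrac{p(s-1/\pi)+1}{4p-2}&\text{(sparse)}.\end{cases}\tag{14}$$

**Proposition 3.** *Let $1\le\pi\le\infty$, $s>0$ and $s\ge1/\pi$.*

*(a) Suppose that $\tau\ge\tau_*$ in the dense and sparse cases, and $\tau>\tau_*+1/\pi$ in the critical case. Uniformly over bounded subsets of $\tilde B^{s,\tau}_{\pi,\infty}$,*

$$\mathbf E\|\hat f_2-f\|_p^p\le C\big[n^{-1}\log n\big]^\beta\qquad(n\ge2).\tag{15}$$

*(b) In the sparse case, for every $\tau<\tau_*$ there is an $f\in\tilde B^{s,\tau}_{\pi,\infty}$ for which (15) holds with no constant $C$.*

**Remark 3.** The dense condition is that of [KPR], and the critical condition is implied by their $\tau>1+zs/4$. In the sparse case they allow every real $\tau$. That clause is false, and by (b) our range of $\tau$ is the largest possible there.

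The failure can be checked directly. Take $p=2$ and $\pi=s=1$, so that $\beta=1/4$, and let $f=\sum_{j\ge0}2^{-j/2}\Psi_{j0}\in\tilde B^{1,0}_{1,\infty}$. Truncation alone gives

$$\|\hat f_2-f\|_2^2\ge\sum_{j>j_1}2^{-j}\asymp(n^{-1}\log n)^{1/4}(\log n)^{z/4}.$$

### 3.3 Comparison of the two tunings

Now let $q\in(0,p)$ be arbitrary. Put $v_n=(n^{-1}\log n)^{(p-q)/2}$ and, for small $u>0$,

$$\xi(u)=u^q\big(\log(1/u)\big)^{\alpha},\qquad\alpha=(z/2-\gamma)(p-q)\ge0.$$

Let $MAX(i)$ be the set of $f\in L^p$ with $\mathbf E\|\hat f_i-f\|_p^p=O(v_n)$.

**Proposition 4.** *For either tuning, $f\in L^p$ belongs to the corresponding maxiset if and only if*

$$\|f-P_nf\|_p^p=O(v_n)\tag{16}$$

*and*

$$N(u)=O(1/\xi(u))\quad\text{as }u\downarrow0.\tag{17}$$

**Remark 4.** The function $N$ is finite, non-increasing and eventually zero. So (17) is equivalent to conditions (38) and (40) of [KPR], for $\gamma=0$ and $\gamma=z/2$ respectively. Condition (16) defines their class $\mathcal F$; in their display (37), $v_n$ should read $v_n^{-1}$.

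**Proposition 5.** *For every $q\in(0,p)$, $MAX(1)\subset MAX(2)$.*

## 4 Proofs

**Proof of Proposition 1.** Let $\|x\|$ be the distance from $x$ to $\mathbb Z$, and put $d_j=\min_{1\le l\le2^{j+1}}\|l\omega\|$. In any unit interval, the set of $\omega$ with $\|l\omega\|<\varepsilon$ has measure at most $2\varepsilon$. Hence, for $j\ge2$, the set where $d_j<2^{-j}/(j\log^2j)$ has measure at most $4/(j\log^2j)$. This is summable. By Borel–Cantelli, for almost every $\omega$,

$$d_j\ge\frac{2^{-j}}{j\log^2j}\quad\text{for all large }j.$$

Let $A$ be the corresponding set of $a$. Its elements are irrational.

The points $0,\omega,\dots,2^{j+1}\omega$ are at mutual distance at least $d_j$ on the circle. Represent them in $(-1/2,1/2]$. The $m$-th point on either side of $0$ then has modulus at least $md_j$, so

$$\sum_{l=1}^{2^{j+1}}\|l\omega\|^{-2}\le2\sum_{m\ge1}(md_j)^{-2}\le4d_j^{-2}.$$

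By (4), $|b_l|\ge c\|l\omega\|/|l|$. Thus $\tau_j^2\le C2^jd_j^{-2}$, which proves the claim. (For BA numbers $d_j\ge c2^{-j}$, and the same line gives the bound $\tau_j^2\le C2^{3j}$ of [JKPR].) □

The remaining proofs rest on two lemmas.

**Lemma 1.** *Let $1<p<\infty$, and let $(w_j)$ be any positive sequence with $\inf_jw_{j+1}/w_j>1$. There is a constant $C$ such that, for every finite set $S$ of indices,*

$$\Big\|\sum_{\kappa\in S}2^{-j/2}w_j|\Psi_\kappa|\Big\|_p^p\le C\sum_{\kappa\in S}2^{-j}w_j^p.$$

*Proof.* Put $g_j=2^{-j/2}\sum_{k:(j,k)\in S}|\Psi_{jk}|$ and $G_j=\sum_{i\le j}w_ig_i$, with $G_{-2}=0$. By (3), $g_j\le C$, and so $G_j\le Cw_j$. The mean value theorem gives

$$G_j^p-G_{j-1}^p\le pG_j^{p-1}w_jg_j\le Cw_j^pg_j.$$

Sum over $j$ and integrate. By (3), each index at level $j$ contributes at most $C2^{-j}$ to $\int g_j$. □

Return to the weights $w_j$ of Section 2.1, and define

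$$M_n=\sum_\kappa\min(|\beta_\kappa|,t_j)\,|\Psi_\kappa|,$$

where the sum runs over all levels. Let $M_n^\circ\le M_n$ be the part with $\kappa\in\Lambda_n$.

**Lemma 2.** *For $a\in A$ and either tuning, with $C$ independent of $f\in L^1$,*

$$\|M_n\|_p\le C\int_0^{\eta c_n}N(u)^{1/p}\,du,\tag{18}$$

$$\mathbf E\|\hat f-P_nf\|_p^p\le C\big(\|M_n^\circ\|_p^p+c_n^p\big).\tag{19}$$

*Proof.* We have $\min(|\beta_\kappa|,t_j)=\int_0^{\eta c_n}\sigma_j\mathbb I\{\kappa\in S_u\}\,du$ and $\sigma_j=2^{-j/2}w_j$. Therefore

$$M_n=\int_0^{\eta c_n}\sum_{\kappa\in S_u}2^{-j/2}w_j|\Psi_\kappa|\,du,$$

and (18) follows from Minkowski's inequality and Lemma 1.

For (19), note that $b$ is even, $U_\kappa$ is real and $b\star U_\kappa=\Psi_\kappa$. So $\hat\beta_\kappa-\beta_\kappa$ is a centred Gaussian variable with variance $\|U_\kappa\|_2^2/n\le C\tau_j^2/n$. For $j\le j_1$, (7) and (8) give $t_j^2\ge c\,2^{3j}\bar j^{\,z}n^{-1}\log n$. Put $X_\kappa=|\hat\beta_\kappa-\beta_\kappa|/t_j$. By Proposition 1 there is a positive sequence $\varepsilon_j\to0$, independent of $n$ and $f$, such that

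$$\mathbf EX_\kappa^2\le\frac{\varepsilon_j}{\log n}\le\frac{C\varepsilon_j}{\bar j}\qquad(\kappa\in\Lambda_n).\tag{20}$$

The error of the thresholded coefficient is always at most $t_j(1+X_\kappa)$. If $X_\kappa\le1/2$, it is also at most $|\beta_\kappa|$. Indeed, it equals $|\beta_\kappa|$ when the coefficient is discarded, and when the coefficient is kept we have $|\beta_\kappa|\ge t_j/2\ge t_jX_\kappa$. Hence, pointwise,

$$|\hat f-P_nf|\le\tfrac32M_n^\circ+3R_n,\qquad R_n=\sum_{\kappa\in\Lambda_n}t_jX_\kappa\mathbb I\{X_\kappa>1/2\}\,|\Psi_\kappa|.$$

By Cauchy–Schwarz, the Gaussian tail bound and (20),

$$\mathbf E\big[X_\kappa^p\,\mathbb I\{X_\kappa>1/2\}\big]\le Ce^{-c\bar j/\varepsilon_j}.$$

Level $j$ has at most $2^{j+1}$ indices, and $t_j\|\Psi_\kappa\|_\infty\le Cc_nw_j$. The triangle inequality now gives

$$(\mathbf E\|R_n\|_p^p)^{1/p}\le Cc_n\sum_{j\ge-1}2^jw_j\,e^{-c\bar j/(p\varepsilon_j)}\le Cc_n.$$

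The series converges because $2^jw_j=8^j\bar j^{\,\gamma}$ and $\varepsilon_j\to0$. □

**Proof of Propositions 2 and 3(a).** We may assume $\pi<\infty$. Indeed, replacing $\pi=\infty$ by a large finite value keeps the case dense, keeps $s\ge1/\pi$, leaves $q$ unchanged, and multiplies each $B_j$ by at most $2$.

Take $q$ from (10) and put $x_j=\bar j^{\,\gamma(p-q)/q}B_j$. Thus $x_j=B_j$ for the first tuning and $x_j=\bar j^{\,\tau_*}B_j$ for the second. Under either set of hypotheses, $(x_j)$ is bounded, and in the critical case it belongs to $\ell_\pi$. The constants below depend on $f$ only through these bounds. We first show that

$$N(u)\le Cu^{-q}\qquad(u>0).\tag{21}$$

Let $y_j=\|(\beta_{jk})_k\|_{\ell_\pi}/\sigma_j$. By (9)–(11),

$$y_j=x_j\,\bar j^{-\gamma p/q}\,2^{-j(s+2-1/\pi)}=\begin{cases}x_j\,2^{j/\pi}w_j^{-p/q}&\text{(dense)},\\ x_j\,m_j^{-1/q}&\text{(critical or sparse)}.\end{cases}\tag{22}$$

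Let $\nu_j$ be the number of elements of $S_u$ at level $j$. Then $N(u)=\sum_jm_j\nu_j$, and $\nu_j\le(y_j/u)^\pi$ by Markov's inequality. Both $w_j^p$ and $m_j$ at least double from one level to the next, so the sums below are dominated by geometric series.

*Dense case, $q<\pi$.* Use $\nu_j\le2^{j+1}$ when $w_j^p\le u^{-q}$, and Markov's bound otherwise:

$$N(u)\le2\sum_{w_j^p\le u^{-q}}w_j^p+Cu^{-\pi}\sum_{w_j^p>u^{-q}}(w_j^p)^{1-\pi/q}\le Cu^{-q}.$$

*Sparse case, $q>\pi$.* Here $\nu_j\le C(u^qm_j)^{-\pi/q}$. Since $\nu_j$ is an integer, it vanishes unless $m_j\le Cu^{-q}$. Hence

$$N(u)\le Cu^{-\pi}\sum_{m_j\le Cu^{-q}}m_j^{1-\pi/q}\le Cu^{-q}.$$

In the remaining *critical case*, $q=\pi$, Markov's bound gives directly $N(u)\le u^{-q}\sum_jx_j^\pi$. This proves (21). Since $q<p$, (18) yields $\|M_n\|_p^p\le Cc_n^{p-q}$.

It remains to bound the truncation error. For $j>j_1$, the condition $s\ge1/\pi$ and (8) give

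$$|\beta_\kappa|\le C2^{-j/2}\le C2^{-j/2}w_jc_n\le Ct_j.$$

Thus $\sum_{\kappa\notin\Lambda_n}|\beta_\kappa\Psi_\kappa|\le CM_n$. By dominated convergence, $\sum_{\kappa\notin\Lambda_n}\beta_\kappa\Psi_\kappa$ converges in $L^p$. Its sum is $f-P_nf$, because the two have the same coefficients. So $|f-P_nf|\le CM_n$ almost everywhere, and (19) gives

$$\mathbf E\|\hat f-f\|_p^p\le C\big(\|M_n\|_p^p+c_n^p\big)\le Cc_n^{p-q}=Cc_n^{2\beta}.$$

This is (13) for $\gamma=0$ and (15) for $\gamma=z/2$. □

The rates are now proved. The rest of the section concerns maxisets and sharpness.

**Proof of Proposition 4.** By (7), $c_n^p/\xi(c_n)\asymp v_n$ for large $n$. In particular $c_n^p=O(v_n)$.

Suppose (17) holds. Since $\alpha\ge0$ and $q<p$, we have $\int_0^\lambda\xi(u)^{-1/p}du\le C\lambda\,\xi(\lambda)^{-1/p}$ for small $\lambda$. Lemma 2 then gives

$$\|M_n\|_p^p=O(v_n),\qquad\mathbf E\|\hat f-P_nf\|_p^p=O(v_n).\tag{23}$$

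So under (17), the triangle inequality shows that the risk is $O(v_n)$ exactly when (16) holds. It remains to prove that a risk of order $O(v_n)$ implies (17).

Given a small $u>0$, choose $n$ with $4u\le\eta c_n\le8u$. This is possible because $c_n\to0$ and $c_{n+1}/c_n\to1$, and then $n\to\infty$ as $u\to0$. Let $D=S_u\setminus S_{2u}$, and let $S$ be the random set of $\kappa\in D$ at which $\hat f$ has coefficient zero.

For $\kappa\in D$ we have $|\beta_\kappa|\le t_j/2$. So $\kappa\in S$ unless $\kappa\in\Lambda_n$ and $X_\kappa\ge1/2$. By (20) and Chebyshev's inequality, that event has probability at most $C/\log n$. Hence $\mathbf E\mu(S)\ge\mu(D)/2$ for small $u$.

Now test the error against

$$h=\sum_{\kappa\in S}\operatorname{sign}(\beta_\kappa)\,2^{-j/2}w_j^{p-1}\Psi_\kappa.$$

Lemma 1, with exponent $p'=p/(p-1)$ and weights $w_j^{p-1}$, gives $\|h\|_{p'}^{p'}\le C\mu(S)$. By orthonormality and Hölder's inequality,

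$$u\,\mu(S)\le\langle f-\hat f,h\rangle\le C\|\hat f-f\|_p\,\mu(S)^{1/p'}.$$

Thus $u^p\mu(S)\le C\|\hat f-f\|_p^p$. Taking expectations,

$$N(u)-N(2u)=\mu(D)\le Cu^{-p}v_n\le C/\xi(u).$$

Finally, $\xi(2u)/\xi(u)\to2^q>1$ as $u\to0$. Adding the last inequality at $u,2u,4u,\dots$, up to a fixed small $u_0$, gives $N(u)\le N(u_0)+C/\xi(u)$. This implies (17). □

**Proof of Proposition 5.** Let $f\in MAX(1)$. By Proposition 4 and its proof, (16) holds, and (23) holds for the first tuning. For $j\le j_1$, the ratio of the second threshold to the first is $(\bar j/\log n)^{z/2}\le C$. So $M_n^\circ$ for the second tuning is at most a constant times $M_n$ for the first. Then (19) gives $\mathbf E\|\hat f_2-P_nf\|_p^p=O(v_n)$, and (16) gives $f\in MAX(2)$. □

**Proof of Proposition 3(b).** Let

$$f=\sum_{j\ge1}j^{-\tau}2^{-j(s+1/2-1/\pi)}\Psi_{j0}.$$

The series converges in $L^p$, since $s\ge1/\pi$ and, by (3), $\|\Psi_{j0}\|_p\le C2^{j(1/2-1/p)}$. We have $B_j=j^{-\tau}$ for $j\ge1$, so $f\in\tilde B^{s,\tau}_{\pi,\infty}$.

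Take $\gamma=z/2$ and $q$ from (10), so that $v_n=(n^{-1}\log n)^\beta$ and $\xi(u)=u^q$. By (22), $y_j=|\beta_{j0}|/\sigma_j=j^{\tau_*-\tau}m_j^{-1/q}$, which tends to $0$. But

$$y_j^q\,N(y_j/2)\ge y_j^qm_j=j^{q(\tau_*-\tau)}\longrightarrow\infty.$$

So (17) fails, and Proposition 4 shows that (15) fails. □
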